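# Sequential sampling of several coins: exact rules for detection and parity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ coins shows heads with probability $\theta$ or $1-\theta$, where $0<\theta<\frac12$ is known. The coins are tossed one at a time, at a constant cost, to decide whether a coin of the second kind is present. For every prior distribution that allows at most one such coin, it is shown to be optimal always to toss the most suspect coin, and the stopping boundaries are found by a finite recursion. This leads to the exact minimax rule over all $2^n$ configurations. For small prescribed error probabilities, the least possible maximum expected sample size is given in closed form. For equal losses, the minimax rule for deciding parity is also found, and no yes-or-no question about the coins has a larger minimax risk.

## 1. *Introduction*

Suppose that $n$ coins are given. Each is either *light*, with probability of heads $\theta$, or *heavy*, with probability of heads $1-\theta$. Here $0<\theta<\frac12$ is known. We may toss the coins one at a time, in any order that the outcomes suggest, at a cost $c>0$ per toss. On stopping we have to say whether a heavy coin is present. A false alarm costs $\alpha>0$ and a miss costs $\beta>0$.

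For $n=1$ and $\alpha=\beta$ this is the problem of Van Hee and Hordijk [9], who obtain the minimax rule by a finite recursion. With several coins the experiment has to be chosen as well, and the alternative consists of $2^n-1$ points. The problem nevertheless has an exact solution.

- For every prior distribution under which at most one coin is heavy, there is a Bayes rule that always tosses a coin most likely to be heavy. A scalar recursion gives its boundaries (theorem 1).
- For all $n,\theta,c,\alpha,\beta$, a least favourable distribution is of this kind. A mixture of at most two cyclic scanning rules, started at a random coin, is minimax over all configurations. A finite algorithm finds it (theorem 2).
- For prescribed error probabilities, the least expected sample size when no coin is heavy has a closed form. If $n\ge2$ and the two error bounds are equal and below a constant depending only on $\theta$, the same formula gives the least maximum expected sample size (theorem 3).
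- For equal losses, the minimax risk of deciding the parity of the number of heavy coins is explicit. It is the largest minimax risk of any yes-or-no question about $n$ coins (theorem 4).

To our knowledge, the earlier results on these questions for $n\geq 2$ are asymptotic. Chernoff [3] and Cohen and Zhao [5] give designs that are optimal to first order as $c\to0$. In computer science the problems are known as the noisy computation of OR and of parity. Feige, Raghavan, Peleg and Upfal [7] found the orders of magnitude of the sample sizes. Zhu et al. [14] found the leading term for OR as the error probability tends to zero, and Gu, Li and Xu [8] did so for threshold functions.

The rule "follow the leader" has been studied for the different problem of *locating* an object, in particular by Zigangirov [15]. It is optimal for a fixed sample size in symmetric models [1], and for an unlimited supply of independently chosen coins [2]. For Brownian observations stopped at a fixed posterior level, Ernst, Rogers and Zhou [6] showed that it is not optimal for some priors.

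The rules are described in section 4. The theorems and their proofs are in section 5.

## 2. *Sequential decision problem*

We write
$$q=\theta,\qquad p=1-\theta,\qquad \rho=p/q,\qquad \mu=p-q,\qquad \kappa=1-1/\rho=\mu/p .$$

The parameter is the set $A\subset\{1,\dots,n\}$ of heavy coins. Given $A$, all tosses are independent. The *score* $z_i$ of coin $i$ is its number of heads minus its number of tails.

A *rule* prescribes, after every history and possibly at random, either a coin to be tossed or one of the answers "present" and "absent". If $\tau$ is the number of tosses, the *risk* is
$$R(\emptyset)=cE_\emptyset\tau+\alpha P_\emptyset(\text{present}),\qquad R(A)=cE_A\tau+\beta P_A(\text{absent})\quad(A\ne\emptyset).$$
A rule is *minimax* if it minimizes $\max_A R(A)$. The reward $r$ and the loss $\ell$ of [9] correspond to $\alpha=\beta=r+\ell$, and the expected return is then $r$ minus the risk.

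For weights $x=(x_0,x_1,\dots,x_n)$, the *weighted risk* of a rule is
$$x_0R(\emptyset)+\sum_{i=1}^n x_iR(\{i\}).$$
A *Bayes rule* minimizes it. We do not normalize the weights, and we take them positive. This is no restriction. A coin of weight zero is known to be light, so its tosses can be replaced by randomization. If $x_0=0$, or if all coins have weight zero, the answer is known in advance.

## 3. *The controlled Markov chain*

Put
$$S(x)=x_1+\dots+x_n,\qquad |x|=x_0+S(x),\qquad s(x)=\min\{\alpha x_0,\beta S(x)\}.$$
A coin of largest weight is called a *leader*.

The likelihood ratio of $\{i\}$ with respect to $\emptyset$ is $\rho^{z_i}$. Hence the posterior distribution after $m$ tosses is proportional to $X_m=(x_0,x_1\rho^{z_1},\dots,x_n\rho^{z_n})$. With the best final answer, the weighted risk equals
$$E_\emptyset\Big[c\sum_{m<\tau}|X_m|+s(X_\tau)\Big].\tag{1}$$

Let $x^{i+}$ and $x^{i-}$ be obtained from $x$ by multiplying $x_i$ by $\rho$ and by $1/\rho$ respectively. Under $P_\emptyset$, a toss of coin $i$ has the transition operator
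$$Q_if(x)=qf(x^{i+})+pf(x^{i-}).$$
These operators commute, and they leave linear functions unchanged. We shall use the following standard criterion.

A. *If $0\le U\le s$ and $U(x)\le c|x|+Q_iU(x)$ for all $x$ and $i$, then every rule has weighted risk at least $U(x)$.*

Indeed, $U(X_{m\wedge\tau})+c\sum_{l<m\wedge\tau}|X_l|$ is a submartingale under $P_\emptyset$. If the weighted risk is finite, then $\tau<\infty$ almost surely. Since $U\le\alpha x_0$, we may let $m\to\infty$ and compare with (1).

## 4. *The algorithm for computing the optimal rule*

A *stage of height* $N\ge1$ is performed with a single coin. A counter starts at $1$, goes up with each head and goes down with each tail. The stage is *passed* if the counter reaches $0$ first. It ends in an *alarm* if the counter reaches $N$ first. Thus height $1$ means an immediate alarm.

A *plan* is a finite sequence of heights $\sigma=(N_1,\dots,N_T)$, $T\ge0$. It is carried out along a sequence of coins $i_1,i_2,\dots$, stage $t$ being performed with coin $i_t$. We answer "present" at the first alarm, and "absent" if all $T$ stages are passed.

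Define
$$\varepsilon_N=\frac{\rho-1}{\rho^N-1},\quad \pi_N=1-\varepsilon_N,\quad d_N=\frac{1-N\varepsilon_N}{\mu},\quad a_N=\frac{N-1}{\mu}-\frac{2d_N}{\rho-1},\tag{2}$$
$$K_N(b,y,u)=\alpha x_0\varepsilon_N+c(d_Nb+\kappa a_Ny)+\pi_Nu,\tag{3}$$
$$\Phi_N(b,y)=\frac c\mu\sum_{l=1}^N(1-\rho^{-l})\Big(b+\frac{\rho^l-1}{\rho}\,y\Big).\tag{4}$$
For $b>0$ and $y\ge0$, let $N(b,y,u)$ be the least $N\ge1$ with $\Phi_N(b,y)\ge\alpha x_0-u$.

The Bayes rule for weights $x$ is found as follows.

1) Arrange the numbers $x_i\rho^{-k}$ ($1\le i\le n$, $k\ge0$) as $y_1\ge y_2\ge\cdots$. Let $i_t$ be the coin to which $y_t$ belongs. Put $S_1=S(x)$ and $S_{t+1}=S_t-\kappa y_t$. Stop at the first $\bar t$ with $\beta S_{\bar t}\le x_0\min(\alpha,c)$, and put $U_{\bar t}=\beta S_{\bar t}$.

2) For $t=\bar t-1,\dots,1$ compute
$$b_t=x_0+S_{t+1},\qquad N_t=N(b_t,y_t,U_{t+1}),\qquad U_t=\min\{\beta S_t,\ K_{N_t}(b_t,y_t,U_{t+1})\}.$$

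3) Let $T+1$ be the first $t$ with $U_t=\beta S_t$. Carry out $(N_1,\dots,N_T)$ along $i_1,i_2,\dots$. The weighted risk is $U_1$.

During stage $t$, coin $i_t$ has weight at least $y_t$ and every other coin has weight at most $y_t$. So this rule always tosses a leader.

For the minimax rule we use the weights
$$x(\xi)=\Big(\xi,\frac{1-\xi}n,\dots,\frac{1-\xi}n\Big),\qquad 0<\xi<1.$$
The coins can then be taken in cyclic order, and we choose the first coin uniformly at random. A plan now has the same risk $R_1$ at all singletons. With $R_0=R(\emptyset)$, its *line* is the function $\xi R_0+(1-\xi)R_1$. The risks are given by (7) and (8) below.

4) Begin with the rising line $\alpha\xi$ of the plan $(1)$ and the falling line $\beta(1-\xi)$ of the empty plan. At the point $\xi$ where the two current lines cross, apply 1)–3) to $x(\xi)$.
   - If $U_1$ equals the height of the crossing, stop. Mix the two current plans so that their slopes cancel.
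   - Otherwise, if the new plan has a horizontal line, stop and use that plan.
   - Otherwise let the new plan replace the current plan whose slope has the same sign, and repeat.

Readers who know search theory will recognize the ordering in step 1) from the search for an object that may be overlooked (see [4], [12]). In that model a look is indivisible and never gives a false alarm. Here a stage could be abandoned halfway, and most of the proof serves to show that this never pays.

**Some numerical results**

We take $\theta=\frac13$, $c=1$ and $\alpha=\beta=105$.

| $n$ | plan for detection | minimax risk, detection | minimax risk, parity |
|---|---|---|---|
| 1 | (5,6,7,8) | 16.76 | 16.76 |
| 2 | (5,5,6,7,8,8) | 25.15 | 32.80 |
| 3 | (6,6,6,7,7,7,8,9,9) | 31.69 | 48.20 |

The first plan is the rule with decision points $\pm4$ found in [9] for $r=100$, $\ell=5$. The second is Bayes for $\xi=4/9$, and both its risks round to 25.15. The third is to be replaced by its first six stages with probability about 0.06.

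## 5. *Appendix*

Section 5.1 solves the Bayes problem, and section 5.2 shows that step 4) terminates. Section 5.3 treats the minimax risk and prescribed error probabilities. Section 5.4 deals with other questions about the coins.

### 5.1. *The explicit solution*

The mixture in the first lemma is a discrete form of the decomposition of a path at its minimum (cf. Williams [13]).

**Lemma 1.** *For a light coin, a stage of height $N$ has alarm probability $\varepsilon_N$, mean duration $d_N$, and mean duration $a_N$ given an alarm. For a heavy coin, the law of the stage is a mixture: with probability $1/\rho$ it is a light stage, and with probability $\kappa$ it is a light stage conditioned on an alarm. Moreover, with $a_0=0$,*
$$a_N=d_N+\pi_Na_{N-1},\tag{5}$$
$$\varepsilon_Na_N\le d_N\le1/\mu,\qquad N-1\le a_N\le (N-1)/\mu.\tag{6}$$

**Proof.** The values $\varepsilon_N$ and $d_N$ come from the gambler's ruin formula and Wald's identity.

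Changing from a light to a heavy coin multiplies the probability of a passing path by $1/\rho$. It multiplies that of an alarm path by $\rho^{N-1}=1/\rho+\kappa/\varepsilon_N$. This gives the mixture.

If $a$ is the mean duration given an alarm, Wald's identity for the heavy coin reads
$$\mu(d_N/\rho+\kappa a)=N(\varepsilon_N/\rho+\kappa)-1.$$
Hence $a=a_N$. Relation (5) is trivial for $N=1$. For $N\ge2$ it follows by substituting (2) and using $\pi_N\varepsilon_{N-1}=\rho\varepsilon_N$. In (6) the lower bounds follow from the meaning of $d_N$ and $a_N$, and the upper bounds from (2). □

It follows that $K_N(|x^{j-}|,x_j,u)$ is the weighted risk at $x$ of a stage of height $N$ with coin $j$, continued after a pass by a rule whose weighted risk at $x^{j-}$ is $u$.

**Lemma 2.** *The sequence $a_N$ is nondecreasing. The height $N(b,y,u)$ minimizes $K_N(b,y,u)$. It is nonincreasing in each of $b,y,u$, and*
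$$N(b,y,u)\le N(b,\rho y,u)+1.$$

**Proof.** Put $D=\pi_{N+1}-\pi_N=\rho^N\varepsilon_N\varepsilon_{N+1}>0$. From (2) we find
$$\mu(d_{N+1}-d_N)=ND-\varepsilon_{N+1}=D\sum_{l=1}^N(1-\rho^{-l}).$$
Since $\rho-1=D\sum_{l=1}^N(\rho^l-\rho^{-l})$, we also find
$$\mu\kappa(a_{N+1}-a_N)=\frac D\rho\sum_{l=1}^N(1-\rho^{-l})(\rho^l-1).$$
Therefore $K_{N+1}-K_N=D(\Phi_N-\alpha x_0+u)$. The quantity $\Phi_N$ increases to infinity with $N$, and it increases with $b$ and $y$. This proves all but the last assertion. That one follows from $\Phi_{N+1}(b,y)\ge\Phi_N(b,\rho y)$, in which term $l+1$ on the left dominates term $l$ on the right. □

We next compute the risks of a plan. Put
$$\Pi_t=\prod_{l<t}\pi_{N_l},\qquad C_t=c\sum_{l<t}\Pi_ld_{N_l}.$$
Then
$$R_0=R(\emptyset)=C_{T+1}+\alpha(1-\Pi_{T+1}).\tag{7}$$

Mark each position $t$ with $i_t\in A$, independently, with probability $\kappa$. By lemma 1 we may treat unmarked stages as light stages, and marked ones as light stages conditioned on an alarm. If $F$ is the first marked position, then for $A\ne\emptyset$
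$$R(A)=E\,v_F,\qquad v_t=\begin{cases}C_t+c\,\Pi_ta_{N_t},&t\le T,\\ v_\infty:=C_{T+1}+\beta\,\Pi_{T+1},&t>T.\end{cases}\tag{8}$$

We call a plan *regular* if $v_t$ is nondecreasing in $t$. By (5),
$$v_{t+1}-v_t=c\,\Pi_{t+1}(a_{N_{t+1}}-a_{N_t-1})\quad(t<T),\qquad v_{T+1}-v_T=\Pi_{T+1}(\beta-ca_{N_T-1}).$$
So the empty plan is regular, and another plan is regular if
$$N_t\le N_{t+1}+1\quad(t<T)\qquad\text{and}\qquad ca_{N_T}\le\beta.\tag{9}$$

A *list* $Y$ is an infinite summable family of positive numbers. Inserting a zero is understood to leave it unchanged. We write $y_1\ge y_2\ge\cdots$ for its members and put
$$S(Y)=\kappa\sum_ty_t,\qquad L_\sigma(x_0,Y)=x_0R_0+\kappa\sum_tv_ty_t,$$
$$U(x_0,Y)=\inf_\sigma L_\sigma(x_0,Y),\qquad W(x_0,Y)=\beta S(Y)-U(x_0,Y).$$
These functions are homogeneous of degree one.

Let $Y(x)$ be the list of all $x_i\rho^{-k}$ with $i\ge1$, $k\ge0$. We write $U(x)$ and $W(x)$ for the values at $(x_0,Y(x))$. Then $S(Y(x))=S(x)$. The list $Y(x^{i-})$ arises from $Y(x)$ by deleting $x_i$, and $Y(x^{i+})$ by inserting $\rho x_i$.

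If $A=\{i\}$, the first mark falls on the $(k+1)$-th position of coin $i$ with probability $\kappa\rho^{-k}$. By (8), $L_\sigma(x_0,Y(x))$ is therefore the weighted risk of $\sigma$ in the order of step 1). The empty plan and the plan $(1)$ show that $0\le U(x)\le s(x)$.

Let $Y'$ be $Y$ without $y_1$. Separating the first stage of a plan gives
$$U(x_0,Y)=\min\Big\{\beta S(Y),\ \min_NK_N\big(x_0+S(Y'),\,y_1,\,U(x_0,Y')\big)\Big\}.\tag{10}$$
Equivalently,
$$W(x_0,Y)=\max\Big\{0,\ \max_N\big[\gamma_N(x_0,y_1,S(Y))+\pi_NW(x_0,Y')\big]\Big\}.\tag{11}$$
Here, with $\eta_N=\beta\varepsilon_N-cd_N$,
$$\begin{aligned}\gamma_N(x_0,y,S)&=-x_0(\alpha\varepsilon_N+cd_N)+(S-\kappa y)\eta_N+\kappa y(\beta-ca_N)\\&=-x_0(\alpha\varepsilon_N+cd_N)+S\eta_N+\kappa y\,\pi_N(\beta-ca_{N-1}).\end{aligned}\tag{12}$$
This is the gain of one stage, with a coin of weight $y$, over answering "absent" at once. By (6) and the first line of (12), for $S\ge\kappa y$,
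$$ca_N\ge\beta\quad\text{implies}\quad\eta_N\le0\ \text{ and }\ \gamma_N(x_0,y,S)\le0.\tag{13}$$

**Lemma 3.** *Apply steps 1)–3) to any list $Y$. Then $U_1=U(x_0,Y)$, and the resulting plan attains this value. The $U_t$ are nonincreasing and the $N_t$ are nondecreasing. If $T\ge1$, then $ca_{N_T}<\beta$. In particular the plan is regular.*

**Proof.** Let $Y_t=\{y_t,y_{t+1},\dots\}$. Every nonempty plan has $R_0\ge\min(\alpha,c)$. Hence $U(x_0,Y_t)=\beta S_t$ for all $t\ge\bar t$, and we denote these values by $U_t$ too. By (10) and lemma 2, $U_t=U(x_0,Y_t)$ for all $t$, and the plan attains $U_1$.

The sequences $S_t$, $b_t$, $y_t$ are nonincreasing, and $K_N$ is nondecreasing in its arguments. Backward induction in (10) thus gives $U_t\ge U_{t+1}$. Lemma 2 then gives $N_t\le N_{t+1}$.

If $T\ge1$, the choice of $T$ means that $\gamma_{N_T}(x_0,y_T,S_T)>0$. Now use (13) and (9). □

**Corollary.**

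(i) *$U$ does not decrease when $x_0$ or a member of $Y$ is raised, or when a member is inserted.*

(ii) *A regular plan has weighted risk at least $U(x)$ along any sequence in which every coin occurs infinitely often.*

(iii) *$W(x_0,Y\cup\{y\})$ is convex in $y\ge0$.*

**Proof.** Statement (i) holds for each $L_\sigma$, because its coefficients are nonnegative. Next write
$$L_\sigma=x_0R_0+v_\infty S(Y)-\kappa\sum_{t\le T}(v_\infty-v_t)y_t.\tag{14}$$
For a regular plan the numbers $v_\infty-v_t$ are nonnegative and nonincreasing. The last sum is then the maximum of the corresponding sums over all ordered choices of $T$ members of $Y$. This gives (ii), and it shows that $L_\sigma$ is concave in each member. By lemma 3, $U$ is the minimum over regular plans, which gives (iii). □

It remains to verify criterion A. Put
$$\Delta_j(x)=c|x|+Q_jU(x)-U(x)=c|x|+W(x)-Q_jW(x).$$
We have to show that $\Delta_j\ge0$. The next two lemmas treat special cases.

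**Lemma 4.** *If $W(x^{j+})=0$, then $\Delta_j(x)\ge0$.*

**Proof.** Let $M$ be the weight of a leader at $x^{j+}$, and let $S^+=S(x^{j+})=S(x)+\kappa\rho x_j$. By (11),
$$\gamma_N(x_0,M,S^+)\le0\quad\text{for all }N.\tag{15}$$
Let $J$ be the set of coins with $x_i>M/\rho$, and let $k=|J|$. Since $x_j\le M/\rho$, we have $j\notin J$ and $kx_j\le|x|$. The $k$ largest members of both $Y(x)$ and $Y(x^{j-})$ are the $x_i$ with $i\in J$.

Let $x'$ arise from $x^{j-}$ by dividing these $k$ weights by $\rho$. We first show that
$$\rho W(x')\le W(x).\tag{16}$$
Put $\hat x=\rho x'$, so that $\hat x_0=\rho x_0$. The list $Y(\hat x)$ is $Y(x)$ with the numbers $\rho x_i$, $i\notin J\cup\{j\}$, inserted. All coin weights of $\hat x$ are at most $M$. Also $\hat x\le\rho x^{j+}$ in every coordinate, with a gap of at least $(\rho-1)M$ at the leader of $x^{j+}$. Hence every list $Y$ between $Y(x)$ and $Y(\hat x)$ satisfies
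$$S^+\le S(Y)+\kappa M\le\rho S^+.$$

Consider $\gamma_N(\rho x_0,M,S(Y)+\kappa M)$, written as in the second line of (12).

- If $\eta_N\le0$, it is at most $\gamma_N(x_0,M,S^+)$.
- If $\eta_N>0$, then $\beta>ca_{N-1}$ by (13), and it is at most $\rho\gamma_N(x_0,M,S^+)$.

In both cases it is nonpositive by (15). Since $M$ is a largest member of $Y\cup\{M\}$, relation (11) gives
$$W(\rho x_0,Y\cup\{M\})\le W(\rho x_0,Y).$$
By corollary (iii) the same holds with any $y\in[0,M]$ in place of $M$. We insert the numbers $\rho x_i$ one by one and then use corollary (i). This gives
$$W(\hat x)\le W(\rho x_0,Y(x))\le W(x),$$
which is (16).

Now take a plan attaining $U(x^{j-})$, and let $\sigma$ consist of its first $\min(k,T)$ stages. Put $G=\beta S-L_\sigma$. Any remaining stages start from $x'$, so
$$W(x^{j-})\le G(x^{j-})+W(x').$$
For $\sigma$ we have $v_\infty\le\beta+ck/\mu$ by (6). Hence, by (14),
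$$G(x^{j-})=G(x)+\kappa x_j(v_\infty-\beta)\le W(x)+ckx_j/p.$$
Together with (16) this yields
$$Q_jW(x)=pW(x^{j-})\le(p+q)W(x)+ckx_j\le W(x)+c|x|.\qquad\square$$

**Lemma 5.** *If $j$ is a leader at $x^{j+}$, then $\Delta_j(x)\ge0$. If $j$ is a leader at $x$ and $U(x)<s(x)$, then $\Delta_j(x)=0$.*

**Proof.** Put $b=|x^{j-}|$, $u=U(x^{j-})$ and $H_N=K_N(b,x_j,u)$. We claim that
$$H_N\ge U(x)\quad\text{for all }N.\tag{17}$$
By lemma 2 it suffices to consider $N_0=N(b,x_j,u)$. Let $(N_1,\dots,N_T)$ be the plan of lemma 3 at $x^{j-}$, with the associated numbers $b_t,y_t,U_t$. Then $H_{N_0}$ is the weighted risk at $x$ of $(N_0,N_1,\dots,N_T)$, begun with coin $j$.

If $T\ge1$, then $b_1\le b$, $y_1\le\rho x_j$ and $U_2\le u$. Lemma 2 gives
$$N_0\le N(b,\rho x_j,u)+1\le N_1+1.$$
So the extended plan is regular by (9), and corollary (ii) gives (17). The same applies if $T=0$ and $ca_{N_0}\le\beta$. If $T=0$ and $ca_{N_0}>\beta$, then $H_{N_0}\ge\beta S(x)$ by (13). This proves (17).

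A stage of height $N+1$ begins with one toss. After a tail it is passed. After a head there follows a stage of height $N$, and if that is passed we are back at the start. Thus
$$H_{N+1}=c|x|+pu+qK_N(|x|,\rho x_j,H_{N+1}).\tag{18}$$

For the first assertion we may assume $W(x^{j+})>0$, by lemma 4. Then (10) gives $U(x^{j+})=K_N(|x|,\rho x_j,U(x))$ for some $N$. By (18) and (17),
$$\Delta_j(x)=(1-q\pi_N)\big(H_{N+1}-U(x)\big)\ge0.$$

Under the assumptions of the second assertion, (10) gives $U(x)=H_{N+1}$ for some $N\ge1$. It also gives $U(x^{j+})\le K_N(|x|,\rho x_j,U(x))$. Hence $\Delta_j(x)\le0$ by (18), and equality follows from the first assertion. □

The use of commuting operators in case d) below is a familiar device in allocation problems (cf. [10]).

**Theorem 1.** *For all positive weights $x$ on $\emptyset$ and the singletons, the rule of steps 1)–3) is a Bayes rule, and the least weighted risk is $U_1$. In particular it is optimal always to toss a leader.*

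**Proof.** By lemma 3 and criterion A it suffices to show that $\Delta_j\ge0$ for each $j$.

Let $i$ be a leader at $x$. Then $\Delta_i(x)\ge0$ by lemma 5. The same lemma gives $\Delta_j(x)\ge0$ if $\rho x_j\ge x_i$. So let $\rho x_j<x_i$. There are four cases.

a) $W(x^{j+})=0$. Then $\Delta_j(x)\ge0$ by lemma 4.

b) $U=\alpha x_0$ at $x^{j+}$ or at $x^{j-}$. By corollary (i) we have in either case
$$U(x^{j+})=\alpha x_0\ge U(x^{i+}).$$
The list $Y(x^{i-})$ arises from $Y(x^{j-})$ by lowering the member $x_i$ to $x_j$. Hence $U(x^{j-})\ge U(x^{i-})$. So $\Delta_j(x)\ge\Delta_i(x)\ge0$.

c) $W(x^{j-})=0$. Take the rule of steps 1)–3) at $x^{j+}$, with ties broken in favour of coin $i$, and put $g_l=\beta-R(\{l\})$. For every $k$, the $k$-th position of coin $i$ precedes the $k$-th position of any other coin. By regularity and (8), $g_i\ge g_l$ for all $l$. Since $W(x^{j+})\ge0$, it follows that $g_i\ge0$.

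We use the same rule at $x^{i+}$. By corollary (ii),
$$W(x^{i+})-W(x^{j+})\ge(\rho-1)(x_ig_i-x_jg_j)\ge0.$$
Therefore $Q_iW(x)\ge qW(x^{j+})=Q_jW(x)$, and again $\Delta_j(x)\ge\Delta_i(x)\ge0$.

d) $U<s$ at both $x^{j+}$ and $x^{j-}$. Coin $i$ is a leader at both points, so $Q_j\Delta_i(x)=0$ by lemma 5. Since the operators commute,
$$(Q_i-I)\Delta_j=(Q_i-I)(Q_j-I)U=(Q_j-I)\Delta_i .$$
Hence
$$\Delta_j(x)=Q_i\Delta_j(x)+\Delta_i(x)\ge Q_i\Delta_j(x).$$

Now fix $x_0$, and let $\mathcal D$ be the set where $\Delta_j<0$. At each of its points case d) applies. Put $f=\max(-\Delta_j,0)$. Then $0\le f\le\alpha x_0$, and $f(x)\le Q_if(x)$ whenever $x\in\mathcal D$ and $i$ is a leader.

On $\mathcal D$ we have $c|x|<U(x)$, and so
$$cx_0/\beta<S(x)<\alpha x_0/c.$$
Consider the chain which always tosses a leader. A run of heads of some fixed length takes it out of $\mathcal D$ from any point of $\mathcal D$. It therefore leaves $\mathcal D$ almost surely. Up to that time $f(X_m)$ is a bounded submartingale, and its final value is $0$. Hence $f=0$. □

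### 5.2. *Justification of the algorithm*

Steps 1)–3) are covered by theorem 1. For step 4), put $B(\xi)=U(x(\xi))$ and $B(0)=B(1)=0$. This function is positive on $(0,1)$, and the line of every plan lies on or above it.

**Lemma 6.** *If the plan found for $x(\xi)$ makes at least one toss, then*
$$T\le n\lceil\log_\rho(\alpha\beta/c^2)\rceil,\qquad 2\le N_1\le\dots\le N_T<1+\beta/c.$$
*Step 4) terminates with a point $\xi^*\in(0,1)$ and a mixture of at most two regular plans for which $R_0=R_1=B(\xi^*)$.*

**Proof.** The bounds on the heights follow from lemma 3 and (6). Since a toss is made, $c\le B(\xi)\le\alpha\xi$. Also $\beta S_T>U_T\ge c\xi$. Hence
$$c^2/(\alpha\beta)<S_T\le\rho^{-\lfloor(T-1)/n\rfloor},$$
which bounds $T$. Plans that make no toss have one of the two initial lines. So only finitely many lines can occur.

Each current line touches $B$, the initial ones at $0$ and at $1$. The crossing lies between the two points of contact, and its height is at least $\max B>0$. It therefore lies in $(0,1)$.

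When a line is replaced, the new line passes strictly below the crossing. Since the other line has a nonzero slope of opposite sign, the height of the crossing strictly decreases. Thus no pair of lines recurs, and the procedure stops. In both ways of stopping, the resulting line is horizontal and touches $B$ at the last crossing point $\xi^*$. □

### 5.3. *The minimax decision rule*

**Theorem 2.** *For all $n\ge1$, $0<\theta<\frac12$ and $c,\alpha,\beta>0$, the rule of step 4) is minimax over all $A\subset\{1,\dots,n\}$. The distribution $x(\xi^*)$ is least favourable, and the minimax risk is*
$$M_n=B(\xi^*)=\max_\xi B(\xi).$$

**Proof.** Let $i\in A$. Passing from $\{i\}$ to $A$ only adds marks, so the first mark $F$ can only come earlier. For a regular plan, (8) gives $R(A)\le R(\{i\})$. By lemma 6 the rule thus has risk at most $B(\xi^*)$ at every $A$. By theorem 1 every rule has average risk at least $B(\xi)$ under $x(\xi)$, for each $\xi$. □

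We now replace the losses by bounds on the error probabilities. Let $\varphi$ be the function that equals $\rho^t$ at the integers $t$ and is linear in between. It is convex and increasing. Given $\delta_0,\delta_1>0$ with $\delta_0+\delta_1<1$, define $\omega>0$ and $h>0$ by
$$\varphi(-\omega/n)=\frac{\delta_1}{1-\delta_0},\qquad(1-\delta_0)\varphi(-\omega)+\delta_0\varphi(h)=1,\tag{19}$$
and put
$$E^*=\frac{(1-\delta_0)\,\omega-\delta_0h}{\mu}.$$

**Theorem 3.** *Consider all rules with $P_\emptyset(\text{present})\le\delta_0$ and $P_A(\text{absent})\le\delta_1$ for every $A\ne\emptyset$.*

1) *The minimum of $E_\emptyset\tau$ is $E^*$.*

2) *If $\mu E^*\ge h+n/\mu$, the minimum of $\max_AE_A\tau$ is also $E^*$. This condition holds whenever $n\ge2$ and $\delta_0=\delta_1\le\rho^{-3/\mu}$.*

**Proof of 1).** Let $E_\emptyset\tau<\infty$. By changing "absent" into "present" with a suitable probability, we may assume $P_\emptyset(\text{present})=\delta_0$. Let $Z=\sum_i z_i$ be the total score at time $\tau$, and put
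$$\omega'=-E_\emptyset[Z\mid\text{absent}],\qquad h'=E_\emptyset[Z\mid\text{present}].$$
Wald's identity gives $\mu E_\emptyset\tau=(1-\delta_0)\omega'-\delta_0h'$. By Jensen's inequality,
$$\delta_1\ge\frac1n\sum_iP_{\{i\}}(\text{absent})=E_\emptyset\Big[\frac1n\sum_i\varphi(z_i);\ \text{absent}\Big]\ge(1-\delta_0)\varphi(-\omega'/n).\tag{20}$$
So $\omega'\ge\omega$. If $h'\le h$, this already gives $E_\emptyset\tau\ge E^*$.

Let $h'>h$. The process $\rho^{\sum z_i}$ is a positive martingale under $P_\emptyset$, so
$$(1-\delta_0)\varphi(-\omega')+\delta_0\varphi(h')\le E_\emptyset\rho^Z\le1.$$
The slope of $\varphi$ is at most $\kappa$ to the left of $0$ and at least $\kappa$ to the right. With (19) we obtain
$$\kappa\delta_0(h'-h)\le\delta_0\big(\varphi(h')-\varphi(h)\big)\le(1-\delta_0)\big(\varphi(-\omega)-\varphi(-\omega')\big)\le\kappa(1-\delta_0)(\omega'-\omega).$$
Again $E_\emptyset\tau\ge E^*$.

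To attain the bound, use plans with $N_t=H+t$ for $t\le T$, in cyclic order from a random coin. Such a plan answers "present" when the total score reaches $H$, and "absent" when it reaches $-T$. We want the following law under $P_\emptyset$.

- With probability $1-\delta_0$ the answer is "absent", and $-Z\in\{\lfloor\omega\rfloor,\lceil\omega\rceil\}$ has conditional mean $\omega$.
- With probability $\delta_0$ the answer is "present", and $Z\in\{\lfloor h\rfloor,\lceil h\rceil\}$ has conditional mean $h$.

By (19), $\rho^Z-1$ has mean zero under this law. Any mass at $Z=0$ is realized by answering at once. The remainder is a mixture of two-point laws under which $\rho^Z-1$ has mean zero. Each of these is the exit law of one of our plans. So a mixture of such plans has the required law, and its value of $E_\emptyset\tau$ is $E^*$.

On "absent" the scores differ by at most one. Moreover $\varphi(-t/n)$ is affine for $t$ between consecutive integers. Hence the last inequality in (20) is an equality, and the average probability of a miss is $\delta_1$. The random start makes it $\delta_1$ for each singleton. For larger $A$ there are more marks, and it is no greater.

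**Proof of 2).** We use the same rule. Let $A\ne\emptyset$. Given the plan and $F=t$, the mean duration is by (6) at most
$$\frac{t-1}\mu+\frac{H+t-1}\mu .$$
By considering a single heavy coin we get
$$2E(F-1)\le n-1+\frac{2n}{\rho-1}=\frac n\mu-1.$$
Since $H\le h+1$, it follows that $\mu E_A\tau\le h+n/\mu$. This proves the first assertion.

Now let $\delta_0=\delta_1=\delta$ and $\Lambda=\log_\rho(1/\delta)\ge3/\mu$. As $\ln\rho\ge2\mu$, we have $\delta\le e^{-6}<1/400$. From $\varphi(t)\ge\rho^t$ and (19) we get
$$h\le\Lambda,\qquad \omega\ge n\log_\rho\frac{1-\delta}\delta\ge0.99\,n\Lambda.$$
For $n\ge2$, therefore,
$$\mu E^*-h\ge0.98\,n\Lambda-1.01\,\Lambda\ge n\Lambda/3\ge n/\mu.\qquad\square$$

**Remark.** As $\delta_0=\delta_1=\delta\to0$, we have $E^*\sim n\ln(1/\delta)/(\mu\ln\rho)$. This is the leading term found in [14].

### 5.4. *Other questions about the coins*

Let $w_i=1$ if coin $i$ is heavy and $w_i=-1$ otherwise. Suppose that we must name the value of a function $f:\{\pm1\}^n\to\{\pm1\}$ at $w$, and that every error costs $\alpha$. Let $M(f)$ be the minimax risk.

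*Parity* is the function $\prod_i w_i$. The *sensitivity* of $f$ is the maximum, over $w$, of the number of coordinates whose change alone changes $f(w)$. Put
$$m_k=\frac{\rho^k-1}{\rho^k+1},\qquad\psi(k)=\frac\alpha2(1-m_k^n)+\frac{c\,n\,k\,m_k}{\mu},\qquad k=0,1,2,\dots$$
The proof below writes the sampling cost as a function of the final posterior distribution, an idea developed by Morris and Strack [11].

**Theorem 4.** *The minimax risk for parity is $\min_k\psi(k)$. For a minimizing $k$, it is attained by tossing each coin until its score is $\pm k$ and multiplying the signs, or by a fair guess if $k=0$. For every $f$ of sensitivity $\nu\ge1$,*
$$M_\nu\le M(f)\le\min_k\psi(k),$$
*where $M_\nu$ is the value in theorem 2 for $\nu$ coins and $\beta=\alpha$.*

**Proof.** Take the uniform prior distribution and a rule of finite risk. Given the observations, the $w_i$ are independent with means $\operatorname{sign}(z_i)\,m_{|z_i|}$. Each toss increases $\sum_i w_iz_i$ by $\mu$ on average. By Wald's identity,
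$$\mu E\tau=E\sum_iw_iz_i=E\sum_i|z_i|\,m_{|z_i|}.$$
The posterior probability of an error about parity is at least
$$\frac12\Big(1-\prod_im_{|z_i|}\Big)\ge\frac1n\sum_i\frac12\big(1-m_{|z_i|}^n\big),$$
by the inequality of the arithmetic and geometric means. So the average risk is at least $\frac1n\sum_iE\psi(|z_i|)\ge\min_k\psi(k)$.

Now let $f$ be arbitrary. A fair guess has risk $\psi(0)$. For $k\ge1$, toss each coin until its score is $\pm k$. This takes $nkm_k/\mu$ tosses on average. The final signs $\zeta_i$ are independent with means $m_kw_i$. Put
$$g(\zeta)=\sum_{w'\in\{\pm1\}^n}f(w')\prod_i\frac{m_k+w_i'\zeta_i}2 .$$
Then $|g|\le1$, because $|m_k+1|+|m_k-1|=2$. Also $Eg(\zeta)=m_k^nf(w)$. We answer $+1$ with probability $\frac12(1+g(\zeta))$. The risk is then $\psi(k)$ at every $w$. For parity, $g(\zeta)=\prod_i\zeta_i$.

For the lower bound, restrict the parameter to a point $w$ and $\nu$ neighbours at which $f$ takes the other value. The remaining $n-\nu$ coins are then known, and their tosses can be simulated without cost. Interchange heads and tails on the coins that are heavy at $w$. What is left is the detection problem for $\nu$ coins, of which at most one is heavy. By theorems 1 and 2, every rule has maximum risk at least $M_\nu$ in that problem. □
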